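# AN ANALYTIC REPRESENTER THEOREM FOR DEEP SPLINE NETWORKS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

We study what a fixed neural architecture gains from the irregularity of its learned activations. Second-order total-variation regularization admits activations with a dense set of knots, and the irregularities of different neurons can cancel. We prove that, locally, nothing is gained. If such a network computes an analytic function, then every open set contains a ball on which the same weights compute it with analytic activations, arbitrarily close to the given ones in the $\mathrm{BV}^{(2)}$-norm. If the network uses as few nonpolynomial activations as possible, then the given activations are already analytic on a dense open set. Both results hold at any depth, for $C^1$ activations as well, and for arbitrary analytic equations with nested unknown univariate functions. They reduce the local theory of exact representation by such networks to the classical analytic theory.

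***Index Terms***— Deep spline, learned activations, representer theorem, superpositions, composite functional equations.

## 1. INTRODUCTION

The activations of a neural network can be learned along with its weights. Unser [1] penalized their second-order total variation. Aziznejad and Unser [2] used the norm

$$\|\sigma\|_{\mathrm{BV}^{(2)}}=\|\mathrm D^2\sigma\|_{\mathcal M}+|\sigma(0)|+|\sigma(1)-\sigma(0)|, \tag{1}$$

which also controls the Lipschitz constant of the network. Their representer theorem provides optimal activations with at most as many knots as there are samples.

This description gives no information when the samples fill a domain, since the knots may then become dense. Two questions arise. Which smooth targets can a fixed architecture learn exactly at bounded cost? What do the limiting activations look like?

The known answers depend strongly on regularity. With continuous activations, one finite architecture represents every continuous function on a cube [3], and its inner activations can be Lipschitz [4]. With infinitely differentiable activations, the output satisfies algebraic differential equations. This observation goes back to Hilbert [5] and Ostrowski [6], and was developed for neural networks in [7]. It needs a number of derivatives that grows with the network, so it does not apply to (1).

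Between these extremes, Vitushkin's entropy bound excludes certain targets of finite smoothness [8]. The theorems of Vitushkin and Henkin [9] concern linear superpositions whose inner functions are fixed in advance. For one hidden layer, a smooth sum of irregular ridge functions can be rewritten with smooth ones, up to a polynomial [10]. The general regularity theory of functional equations, which originates in the second part of Hilbert's fifth problem, requires the arguments of the unknown functions to be known [11]. Results for nested unknowns treat special equations, as in [12].

In this paper, we treat arbitrary nesting. We show that every solution with $\mathrm{BV}^{(2)}$ or $C^1$ activations is locally approximated by exact analytic solutions (Theorem 1). We also show that it is itself analytic on a dense open set, unless one of its irregular neurons can be traded for a polynomial (Theorem 2). The main step is an independence theorem: irregularities carried by transversal neurons satisfy no multilinear relation. It lets us differentiate the network formally to all orders, although its activations need only have one derivative.

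## 2. MATHEMATICAL DESCRIPTION

### 2.1. Notations and Definitions

Throughout, $d\ge2$, "analytic" means real-analytic, and $|E|$ is the Lebesgue measure of $E$. On an open set, we use two classes of functions:

- $\mathcal R$ consists of the locally bounded Borel functions that are continuous at almost every point;
- $\mathcal S$ consists of the locally Lipschitz functions whose partial derivatives agree a.e. with members of $\mathcal R$.

An activation is *admissible* if it belongs to $\mathcal S$ on $\mathbb R$. This includes all $C^1$ functions. It also includes $\mathrm{BV}^{(2)}(\mathbb R)$, because a function of bounded variation has only countably many jumps.

We use the following elementary facts; see [13] for the last one.

**(F1)** Both classes are algebras, and a $C^1$ function of members of $\mathcal S$ is in $\mathcal S$. If $g\in\mathcal R$ is not zero a.e., then it is nearly constant and bounded away from zero on some ball. There, $1/g\in\mathcal R$.

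**(F2)** Let $q\in\mathcal S$, with $\partial_1q$ of constant sign and bounded away from zero. The coordinates $(q,x_2,\dots,x_d)$ are locally bi-Lipschitz. They preserve null sets, the chain rule, and both classes. Thus $\varphi\circ q$ is in $\mathcal R$ or $\mathcal S$ whenever $\varphi$ is. If $u\in\mathcal S$ and $\nabla u\wedge\nabla q=0$ a.e., then locally $u=\varphi\circ q$ with $\varphi\in\mathcal S$.

**(F3)** A Lipschitz function agrees with a $C^1$ function, gradients included, outside a set of arbitrarily small measure. Its gradient vanishes a.e. on its zero set. If its gradient is nonzero a.e., then preimages of null sets are null.

We call functions $q_1,\dots,q_m$ *transversal* if their gradients are a.e. nonzero and pairwise linearly independent.

### 2.2. Networks as Functional Equations

We describe a feedforward network with $N$ neurons by

$$u_i=G_i(x,v_1,\dots,v_{i-1}),\qquad v_i=\sigma_i(u_i),\qquad i=1,\dots,N, \tag{2}$$

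and we study the equation

$$F\big(x,v_1(x),\dots,v_N(x)\big)=0,\qquad x\in U, \tag{3}$$

on a ball $U\subset\mathbb R^d$. The gates $G_i$ and the vector-valued map $F$ are given. They are analytic near the graph of $v=(v_1,\dots,v_N)$.

For the networks of [2], the gates are linear and $F$ is the output minus an analytic target. The model also covers skip connections, Kolmogorov–Arnold networks, products, and softmax attention.

A neuron is *analytic on a ball* $V$ if $u_i$ is constant on $V$, or if $\sigma_i$ is analytic on an open set that contains $u_i(V)$. Such a neuron can be *absorbed* into the gates. In the first case, we replace $v_i$ by its value and append the equation $G_i=\text{const}$ to (3). In the second, we substitute $\sigma_i\circ G_i$ for $v_i$.

**Lemma 1.** *Let the activations be admissible. After shrinking $U$, absorbing neurons, and rotating the coordinates, the following properties hold.*

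1. *No remaining neuron is analytic on any ball in $U$.*
2. *We have $u_i,v_i\in\mathcal S$, and $\partial_1u_i$ has constant sign and is bounded away from zero.*
3. *The neurons fall into classes $a=1,\dots,m$, numbered by first appearance. Let $q_a$ be the input of the first neuron of class $a$. Then the $q_a$ are transversal, and the inputs and outputs of class $a$ have the form $\varphi\circ q_a$ with $\varphi\in\mathcal S$.*
4. *There are a set $J$ of neurons, open boxes $Q\subset\mathbb R^d\times\mathbb R^J$ and $Q'\subset\mathbb R^{J^c}$, and an analytic $\theta:Q\to Q'$ such that $v_{J^c}=\theta(x,v_J)$ on $U$. The gates and $F$ are analytic on $Q\times Q'$. No nonzero analytic function on $Q$ vanishes at $(x,v_J(x))$ for all $x$ in a ball.*

*Proof.* Shrink $U$ until each neuron is analytic either on $U$ or on no ball, and absorb those of the first kind. Treat the others in order.

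If the earlier outputs are in $\mathcal S$, then so is $u_i$. It is not constant, so (F1) and (F2) give $v_i\in\mathcal S$ on a smaller ball where $\nabla u_i$ is close to a nonzero vector. By (F1), we may assume that each $\nabla u_i\wedge\nabla q_a$ is either zero a.e. or bounded away from zero. If one of them is zero, the neuron joins that class by (F2). Otherwise, it starts a new class. Localizing at a common continuity point of the gradients and choosing a generic first direction gives item 2.

For item 4, take an analytic submanifold of least dimension that contains the graph of $v$ over some ball. At a point where $v$ is differentiable, its tangent space projects onto $\mathbb R^d$. It is therefore locally the graph of a map $\theta$ as stated.

Suppose that a nonzero analytic $g$ vanishes at $(x,v_J(x))$ over a ball. Choose a derivative $\partial_l\partial^\beta g$ of least order that does not. Over a smaller ball, the graph of $v_J$ then lies in the hypersurface $\{\partial^\beta g=0,\ \partial_l\partial^\beta g\ne0\}$, which contradicts minimality. □

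## 3. INDEPENDENCE OF TRANSVERSAL NEURONS

We first work on sets of positive measure and then pass to open sets. Averaging along level sets is a classical tool for such problems [9, 11]. The maximization over pairs of points below is borrowed from [14].

### 3.1. Sets of Positive Measure

**Lemma 2.** *Let $q_1,\dots,q_m\in C^1(\mathbb R^d)$ be transversal on a Borel set $E$ with $|E|>0$. Let $T(x,z_1,\dots,z_m)$ be $C^1$, and let $e_a:\mathbb R\to\mathbb R^{r_a}$ be Borel maps such that*

$$T\big(x,e_1(q_1(x)),\dots,e_m(q_m(x))\big)=0,\qquad x\in E. \tag{4}$$

*Let $p_a(x)$ be $\nabla_{z_a}T$ at the same argument. Then, for some $E'\subset E$ with $|E'|>0$, one of the following holds:*

*(i) for some $a$ and some Borel field $\nu$ of unit vectors, $p_a\cdot\nu(q_a)=0$ on $E'$;*

*(ii) every $e_a$ is Lipschitz on $q_a(E')$.*

*Proof.* By Lusin's theorem, we may take $E$ compact and the $e_a$ bounded and continuous. After localization, the gradients are nonzero and pairwise independent near $E$. For each $a$, fix $C^1$ coordinates $(t,y)$ near $E$ with $t=q_a$. Write $A_{a,t}$ for the slice of a set $A$ at level $t$.

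For $b\ne a$, the function $q_b$ can locally replace one of the coordinates $y$. A change of variables gives the following property.

**(P)** If $\omega(t,y)$ is continuous with compact support in the chart, then the image of $\omega(t,y)\,\mathrm dy$ under $q_b(t,\cdot)$ has a density $\omega^\sharp_t$. These densities are uniformly bounded and depend continuously on $t$ in $L_1$.

By approximation with continuous functions, $t\mapsto\mathbb 1_K(q_b(t,\cdot))$ is then continuous into $L_{1,\mathrm{loc}}$ for every compact $K$.

*Step 1: Removal of thin slices.* Fix a small $\kappa>0$. Consider the pairs $(t,\nu)$ with $|\nu|=1$ and

$$\big|\{y\in E_{a,t}:\ p_a(t,y)\cdot\nu=0\}\big|\ge\kappa .$$

They form a compact set, because the measure of the slices of a compact set is upper semicontinuous. Let $Z_a$ be its projection on the $t$-axis. If $|Z_a|>0$, the lexicographically least $\nu(t)$ gives (i). We therefore assume that every $Z_a$ is null.

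Choose a compact $K_a^0\subset q_a(E)\setminus Z_a$ with $|q_a(E)\setminus K_a^0|<\kappa$, on which $t\mapsto|E_{a,t}|$ is continuous. Define the compact sets

$$E^j=E\cap\bigcap_aq_a^{-1}(K_a^j),\qquad K_a^{j+1}=\{t\in K_a^j:\ |E^j_{a,t}|\ge\kappa\}.$$

With $C$ independent of $\kappa$, we have $|E\setminus E^0|\le C\kappa$ and

$$|E^j\setminus E^{j+1}|\le C\kappa\sum_a|K_a^j\setminus K_a^{j+1}|.$$

Hence $E'=\bigcap_jE^j$ has positive measure if $\kappa$ is small. Moreover, $|E'_{a,t}|\ge\kappa$ for every $t\in K_a:=\bigcap_jK_a^j$.

The map $t\mapsto\mathbb 1_{E_{a,t}}$ is $L_1$-continuous on $K_a$. Indeed, compactness gives $|E_{a,t}\setminus E_{a,t_0}|\to0$ as $t\to t_0$, and the measures converge. By (P), the same continuity holds for the slices of $E'$.

*Step 2: The Lipschitz bound.* Suppose that some $e_a$ is not Lipschitz on $K_a$. Then, for every integer $L\ge1$,

$$D_L=\max_a\ \max_{t,t'\in K_a}\big(|e_a(t')-e_a(t)|-L|t'-t|\big)>0 .$$

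Take maximizers $t_L,t_L'$, and set $h_L=|t_L'-t_L|$ and $\Delta_L=D_L+Lh_L$. Note that $h_L=O(1/L)$. Along a subsequence, $a$ is fixed, both points tend to some $t_0\in K_a$, and $(e_a(t_L')-e_a(t_L))/\Delta_L$ tends to a unit vector $\nu$. The indicators of $Y_L=E'_{a,t_L}\cap E'_{a,t_L'}$ converge in $L_1$ to that of $Y_0=E'_{a,t_0}$.

On $Y_L$, the increments

$$\delta_b^L(y)=\frac{e_b(q_b(t_L',y))-e_b(q_b(t_L,y))}{\Delta_L}$$

are uniformly bounded, by the definition of $D_L$. Subtracting the two instances of (4) and using $h_L/\Delta_L\le1/L$, we get

$$\sum_bp_b(t_0,y)\cdot\delta_b^L(y)=o(1)\quad\text{uniformly on }Y_L. \tag{5}$$

We claim that $\mathbb 1_{Y_L}\delta_b^L$ tends weakly to zero for $b\ne a$. Let $e$ be a component of $e_b$, and put

$$g_L(s)=\min\Big(\|e\|_\infty,\ \inf_{s'\in K_b}\big(e(s')+L|s-s'|\big)\Big),\qquad r_L=(e-g_L)\mathbb 1_{K_b}.$$

The functions $g_L$ are $L$-Lipschitz and uniformly bounded, and $|r_L|\le D_L$. Replacing $e$ by $g_L+r_L$ leaves its normalized increment unchanged on $Y_L$ and makes it uniformly bounded near $Y_0$. It thus suffices to test this increment against a continuous $\omega(y)$ supported near $Y_0$.

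By (P), the contribution of $r_L$ before normalization is

$$\int r_L\,(\omega^\sharp_{t_L'}-\omega^\sharp_{t_L})=o(D_L).$$

The contribution of $g_L$ is

$$\int_{t_L}^{t_L'}\!\!\int g_L'(s)\,(\omega\,\partial_tq_b)^\sharp_t(s)\,\mathrm ds\,\mathrm dt=o(Lh_L).$$

Here we used (P) and the weak-* convergence $g_L'/L\to0$, which follows from $|g_L'/L|\le1$ and $g_L/L\to0$. This proves the claim.

In the limit, (5) gives $p_a(t_0,y)\cdot\nu=0$ a.e. on $Y_0$. Since $|Y_0|\ge\kappa$, we obtain $t_0\in Z_a$, a contradiction. □

We call a Borel tuple $g:\mathbb R\to\mathbb R^r$ *free on* $K$ if every $\varphi\in C^1(\mathbb R;\mathbb R^r)$ vanishes a.e. on $\{t\in K:\varphi(t)\cdot g(t)=0\}$.

For any Borel tuple $e$, the line is a.e. a countable disjoint union of compact sets $K$ on which

$$e=\Phi g,\qquad\Phi\text{ a }C^1\text{ matrix},\quad g\text{ a subtuple of }e\text{ that is free on }K. \tag{6}$$

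The rows of $\Phi$ that correspond to $g$ form an identity matrix. To obtain (6), choose the shortest subtuple that gives $e=\Phi g$ on a compact part, of positive measure, of a given set. If it were not free, one entry could be eliminated on a smaller part. Exhaustion completes the decomposition.

**Lemma 3.** *Let $q_1,\dots,q_m$ be Lipschitz and transversal. Let $T(x;z_1,\dots,z_m)$ be multilinear in the $z_a\in\mathbb R^{r_a}$, with locally Lipschitz coefficients. Suppose that $g_a$ is free on $K_a$ and that*

$$T\big(x;g_1(q_1),\dots,g_m(q_m)\big)=0$$

*on a Borel set $E\subset\bigcap_aq_a^{-1}(K_a)$. Then the form $T(x;\cdot)$ is zero for a.e. $x\in E$.*

*Proof.* Take a counterexample with $\sum_ar_a$ minimal. By (F3), we may shrink $E$ so that the $q_a$ and the coefficients are $C^1$, and $T(x;\cdot)\ne0$ on $E$. The first entry of $g_a$ is nonzero a.e. on $K_a$. We divide by it, which preserves freeness, and apply Lemma 2 to the other entries.

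In case (ii), freeness and (F3) force $r_a=1$ for all $a$. Then $T=0$ on $E'$, a contradiction.

In case (i), the relation remains true on $E'$ when some $g_a$ is replaced by a unit vector $\nu$ with first entry zero. On a smaller set, (6) gives $\nu=\Phi g$, where $g$ is free and has between $1$ and $r_a-1$ entries. Let $\beta$ be a column of $\Phi$; it has an entry $\beta_j=1$. By minimality,

$$T\big(x;\cdot,\dots,\beta(q_a),\dots,\cdot\big)=0 \tag{7}$$

a.e. on this set.

We may therefore replace $g_a$ by $g_a-g_{a,j}\beta$. This tuple has $j$th entry zero, and its other entries are free. By minimality again, all coefficients of $T$ whose $a$th index differs from $j$ vanish. By (7), so do the others, a contradiction. □

**Lemma 4.** *Let $q_a$ and $T$ be as in Lemma 3 on an open set $O$, with $q_a(O)$ contained in a bounded interval $I_a$. Suppose that $T(x;e_1(q_1),\dots,e_m(q_m))=0$ a.e. for Borel tuples $e_a$.*

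*For every $\eta>0$, there are compact sets $K_b\subset I_b$ and $C^1$ tuples $\tilde e_b$, for $b\ge2$, such that $|I_b\setminus K_b|<\eta$, $|\tilde e_b-e_b|<\eta$ on $K_b$, and*

$$T\big(x;e_1(q_1),\tilde e_2(q_2),\dots,\tilde e_m(q_m)\big)=0\quad\text{a.e. on }\bigcap_{b\ge2}q_b^{-1}(K_b).$$

*Proof.* Decompose every $e_a$ as in (6). For each choice of pieces, Lemma 3 shows that $T(x;\Phi_1\cdot,\dots,\Phi_m\cdot)=0$ a.e. on the intersection of their preimages. We can thus replace $g_b$ by any constant vector $z$.

By Lusin's theorem, finitely many disjoint compact parts of the pieces cover all but measure $\eta$ of $I_b$, with $|\Phi_b(g_b-z)|<\eta$ on each part for a suitable $z$. Join the functions $\Phi_bz$ with smooth cutoffs. □

### 3.2. Open Sets

We return to the setting of Lemma 1. To keep track of repeated localizations, we fix a maximal filter $\mathcal U$ of nonempty open subsets of $U$. By maximality, if a finite union of open sets is dense in a member of $\mathcal U$, then one of them is a member.

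Let $\mathsf R$ consist of the $\mathcal R$-functions defined on members of $\mathcal U$. Two of them are identified if they agree a.e. on a member. By (F1), $\mathsf R$ is a field. It has the following subfields:

- $\mathsf S$, the elements represented by $\mathcal S$-functions;
- $\mathsf R_a$, those that are locally $\varphi\circ q_a$ with $\varphi\in\mathcal R$;
- $\mathsf S_a$, those that are locally $\varphi\circ q_a$ with $\varphi\in\mathcal S$.

A product such as $\mathsf S\mathsf R_2\cdots\mathsf R_m$ denotes the algebra of finite sums of products.

**Lemma 5.** *Let $p_0,\dots,p_k\in\mathsf S\mathsf R_2\cdots\mathsf R_m$, where $p=(p_1,\dots,p_k)$ is linearly independent over $\mathsf R_1$. If $p_0=\gamma\cdot p$ with $\gamma\in\mathsf R_1^k$, then $\gamma\in\mathsf S_1^k$.*

*Proof.* Consider the balls on which $\varphi(q_1)\cdot p=0$ a.e. for some $\mathcal R$-tuple $\varphi$ with an entry equal to $1$. A maximal disjoint family of such balls is dense in their union. Independence therefore shows that this union is not in $\mathcal U$. Hence some member $O$, on which all the hypotheses are represented, contains no such ball. It suffices to prove the conclusion on an open subset of each ball in $O$.

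By (F1) and (F2), we can work in coordinates $(t,y)\in I\times Y$, with $t=q_1$, in which all the data are bounded. We can also assume that each $q_b$, $b\ge2$, is monotone in one coordinate of $y$, with slope bounded away from zero. Thus

$$|\{y\in Y:q_b(t,y)\in Z\}|\le C|Z| \tag{8}$$

for every $t$ and every Borel set $Z$.

The matrix $\Gamma(t)=\int_Ypp^T\,\mathrm dy$ has entries in $\mathcal R$, by Fubini's theorem and dominated convergence. Take a principal minor of largest size that is not zero a.e. It is bounded away from zero on a subinterval. If its size were less than $k$, Cramer's rule would give a relation excluded in $O$. After shrinking $I$, we therefore have $\Gamma\ge2\kappa\,\mathrm{Id}$ for some $\kappa>0$.

Apply Lemma 4 to $p_0-\gamma\cdot p=0$, with $e_1=(1,\gamma)$. Substituting the $\tilde e_b$ into $p_l$ gives functions $\tilde p_l\in\mathcal S$. With $w=\prod_{b\ge2}\mathbb 1_{K_b}(q_b)$, we have

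$$\tilde p_0=\gamma(t)\cdot\tilde p,\qquad\tilde p=p+O(\eta)\qquad\text{a.e. on }\{w=1\}. \tag{9}$$

By (8), the set of $y$ with $w(t,y)=w(t',y)=1$ misses only measure $O(\eta)$ of $Y$. For small $\eta$, the Gram matrix of $\tilde p(t,\cdot)$ over this set is at least $\kappa\,\mathrm{Id}$. For $t,t'$ outside a null set, (9) gives there

$$(\gamma(t')-\gamma(t))\cdot\tilde p(t,y)=O(|t'-t|),$$

because the $\tilde p_l$ are Lipschitz. Hence $\gamma$ has a Lipschitz representative.

By (F3), we may now differentiate the first identity of (9) a.e. on $\{w=1\}$. This gives

$$\gamma'(t)=\Big(\int_Yw\,\tilde p\tilde p^T\,\mathrm dy\Big)^{-1}\int_Yw\,(\partial_t\tilde p_0-\gamma\cdot\partial_t\tilde p)\,\tilde p\,\mathrm dy .$$

By (8), the map $t\mapsto w(t,\cdot)$ is $L_1$-continuous. All other factors in the integrals are in $\mathcal R$. The right-hand side is therefore in $\mathcal R$. □

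**Proposition 1 (Independence).** *For each $a$, choose a basis of $\mathsf R_a$ over $\mathsf S_a$. The products with one factor from each basis form a basis of $\mathsf A=\mathsf S\mathsf R_1\cdots\mathsf R_m$ over $\mathsf S$.*

*Proof.* These products span $\mathsf A$. Write a relation among them as $\sum_jp_je_j=0$, with basis elements $e_j\in\mathsf R_1$ and $p_j\in\mathsf S\mathsf R_2\cdots\mathsf R_m$.

Let $p_1,\dots,p_k$ be a maximal subfamily that is independent over $\mathsf R_1$. By Lemma 5, $p_j=\sum_{l\le k}\gamma_{jl}p_l$ with $\gamma_{jl}\in\mathsf S_1$ for $j>k$. It follows that $e_l+\sum_{j>k}\gamma_{jl}e_j=0$ for each $l\le k$, which forces $k=0$. Thus every $p_j$ is zero, and we conclude by induction on $m$. □

## 4. ANALYTIC REPRESENTER THEOREM

### 4.1. Formal Derivatives of the Activations

Assume (3), in the setting of Lemma 1. Let $\pi_a:\mathsf R_a\to\mathsf S_a$ be $\mathsf S_a$-linear maps with $\pi_a(1)=1$. By Proposition 1,

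$$\Pi(c\,e_1\cdots e_m)=c\,\pi_1(e_1)\cdots\pi_m(e_m),\qquad c\in\mathsf S,\ e_a\in\mathsf R_a, \tag{10}$$

defines an $\mathsf S$-linear projection $\Pi:\mathsf A\to\mathsf S$.

For $g\in\mathsf S$ whose partial derivatives lie in $\mathsf A$, we set $\tilde\partial_jg=\Pi\,\partial_jg$. These operators obey the chain rule for smooth outer functions, because the coefficients in that rule belong to $\mathsf S$.

Define $D_a:\mathsf S_a\to\mathsf R_a$ by $D_a(\varphi\circ q_a)=\varphi'\circ q_a$. The feedforward structure gives $\partial_jq_a\in\mathsf S\mathsf R_1\cdots\mathsf R_{a-1}$. Since this algebra does not involve $\mathsf R_a$, we have

$$\tilde\partial_jr=\pi_a(D_ar)\,\tilde\partial_jq_a,\qquad r\in\mathsf S_a. \tag{11}$$

We call $\Pi$ *nondegenerate* if $\tilde\partial_1u_i\ne0$ for every $i$. For a neuron $i$ of class $a$, we then define

$$c_{i,0}=v_i,\qquad c_{i,k+1}=\frac{\pi_a(D_ac_{i,k})}{\pi_a(D_au_i)}\in\mathsf S_a. \tag{12}$$

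By (11), these elements behave like the derivatives $\sigma_i^{(k)}(u_i)$:

$$\tilde\partial_jc_{i,k}=c_{i,k+1}\,\tilde\partial_ju_i. \tag{13}$$

**Lemma 6.** *For every $\varepsilon>0$, there is a nondegenerate $\Pi$ such that $|c_{i,1}-\sigma_i'(u_i)|<\varepsilon$ for all $i$, a.e. on a member of $\mathcal U$.*

*Proof.* Expand $\partial_1u_i$ and $\partial_1v_i$ in a product basis whose factor bases contain $1$. Take a point where these finite expansions hold and all their terms are continuous. On a small ball around it, freezing the basis elements at their central values changes the expansions arbitrarily little.

We require that the frozen $\partial_1u_i$ be nonzero, and that the frozen ratio $\partial_1v_i/\partial_1u_i$ be within $\varepsilon$ of $\sigma_i'(u_i)$ a.e. A maximal disjoint family of such balls has its union in $\mathcal U$. The frozen values are locally constant there, so they lie in $\mathsf S_a$. Use them to define $\pi_a$, and extend it linearly. □

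### 4.2. Analytic Realization

The formal derivatives need not be the coefficients of a convergent series. We correct this with the ranking method of differential algebra [15].

**Proposition 2.** *Let $\Pi$ be nondegenerate. For every $x_0$ in some member of $\mathcal U$, there are analytic germs $\tilde\sigma_i$ at $t_i=u_i(x_0)$ that solve (2)–(3) near $x_0$, with*

$$\tilde\sigma_i(t_i)=\sigma_i(t_i),\qquad\tilde\sigma_i'(t_i)=c_{i,1}(x_0).$$

*They have two further properties.*

*(a) If $c_{i,k}$ is a real constant for some $k\ge1$, then $\tilde\sigma_i$ is a polynomial.*

*(b) If $\partial_1c_{i,k}=c_{i,k+1}\partial_1u_i$ for all $i$ and $k\ge0$, then either some $\tilde\sigma_i$ is a polynomial, or $\tilde\sigma_i=\sigma_i$ near $t_i$ for all $i$.*

*Proof.* *Step 1: The ideal of relations.* Let $\hat P$ be the ring of polynomials in variables $X_{i,k}$, $k\ge1$, with coefficients analytic on $Q\times Q'$. Define derivations $\mathrm d_j$ of $\hat P$ by the chain rule and

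$$\mathrm d_jx_l=\delta_{jl},\qquad\mathrm d_jv_i=X_{i,1}\,\mathrm d_jG_i,\qquad\mathrm d_jX_{i,k}=X_{i,k+1}\,\mathrm d_jG_i.$$

This definition is recursive in $i$. These are the differentiation rules of every network (2) with smooth activations.

Let $\mathrm{ev}:\hat P\to\mathsf S$ substitute $v(x)$ for $v$ and $c_{i,k}$ for $X_{i,k}$. By (13) and induction on $i$,

$$\mathrm{ev}\circ\mathrm d_j=\tilde\partial_j\circ\mathrm{ev}. \tag{14}$$

Let $\mathcal O$ be the ring of analytic functions on $Q$, and let $P=\mathcal O[X]$. The substitution $v_{J^c}=\theta(x,v_J)$ defines $\rho:\hat P\to P$, with $\mathrm{ev}\circ\rho=\mathrm{ev}$. On $P$, set $\mathrm d=\rho\circ\mathrm d_1$, and write $\xi_i=\rho(\mathrm d_1G_i)$.

The kernel $\mathfrak p$ of $\mathrm{ev}$ in $P$ is prime and stable under $\mathrm d$. Lemma 1 gives $\mathfrak p\cap\mathcal O=0$, and nondegeneracy gives $\xi_i\notin\mathfrak p$.

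*Step 2: Reduction to finitely many equations.* Rank the variables lexicographically by $(k,i)$, and let $\mathbb K$ be the fraction field of $\mathcal O$. Call $X_{i,k}$ *bound* if $c_{i,k}$ is algebraic over the field generated by $\mathbb K$ and the values of the lower variables. Otherwise, call it *parametric*.

Suppose that neuron $i$ has a bound variable, and let $k_i$ be the least order of one. Its minimal polynomial, cleared of denominators, gives $B_i\in\mathfrak p$ with $S_i=\partial B_i/\partial X_{i,k_i}\notin\mathfrak p$. Put $B_{i,k}=\mathrm d^{k-k_i}B_i$. For $k>k_i$,

$$B_{i,k}=S_i\,\xi_i^{\,k-k_i}X_{i,k}+(\text{a polynomial in lower variables}). \tag{15}$$

Thus the bound variables of this neuron are exactly those with $k\ge k_i$.

Fix $n\ge1$ with $n\ge k_i$ for all such $i$. Let $S$ be the product of all the $S_i$ and $\xi_i$. Let $P_n$ consist of the elements of $P$ of order at most $n$, and put $\mathfrak p_n=\mathfrak p\cap P_n$.

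The localization of $\mathbb K[X_{i,k}:k\le n]$ at the prime generated by $\mathfrak p_n$ is regular. Its dimension is the number of bound variables of order at most $n$. The $B_{i,k}$ with $k\le n$ have a triangular, invertible Jacobian in these variables, so they generate its maximal ideal.

Since this polynomial ring is Noetherian, there is $H\in P_n\setminus\mathfrak p$ with the following property. For every $R\in\mathfrak p_n$, some nonzero $g\in\mathcal O$ satisfies

$$gHR\in(B_{i,k}:k\le n). \tag{16}$$

Choose a member of $\mathcal U$ on which the $c_{i,k}$ with $k\le n+1$ are locally Lipschitz, the corresponding equations $B_{i,k}=0$ hold, and $SH\ne0$. In case (b), we also require its hypothesis to hold there for $k\le n$. Let $x_0$ lie in this member, and set

$$z(x)=\big(x,\ v_J(x),\ (c_{i,k}(x))_{1\le k\le n}\big).$$

Near $z(x_0)$, the equations $B_{i,k}=0$, $k\le n$, define a connected analytic manifold $Z$ on which $SH\ne0$. It is a graph over $x$, $v_J$, and the parametric variables. By (16), $\mathfrak p_n$ vanishes on $Z$.

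*Step 3: An ordinary differential equation.* Extend restriction to $Z$ to a homomorphism $\Psi$ from $P$ to the analytic functions on $Z$. To do so, send the parametric variables of order above $n$ to zero, and solve (15) successively for the bound ones.

We have $\Psi(\mathfrak p)=0$. Indeed, let $R\in\mathfrak p$. After multiplying $R$ by a power of $S$, we can use (15) to eliminate its bound variables of order above $n$. The values of the remaining variables of order above $n$ are algebraically independent over $\mathrm{ev}(P_n)$. The coefficients of the resulting polynomial therefore lie in $\mathfrak p_n$.

Let $W$ be the vector field along $Z$ whose component in each coordinate $\zeta$ is $\Psi(\mathrm d\zeta)$. It is tangent to $Z$, because $\Psi(\mathrm dB_{i,k})=0$. Moreover,

$$W\,\Psi(R)=\Psi(\mathrm dR),\qquad R\in P. \tag{17}$$

On $P_n$, this is the chain rule. On a higher parametric variable, both sides are zero. On a higher bound variable, it follows by induction on the rank from (15) and $\Psi(B_{i,k})=\Psi(\mathrm dB_{i,k})=0$.

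Follow the analytic integral curve of $W$ through $z(x_0)$. It lies over the line $x_0+\tau\mathbf e_1$. Let $U_i(\tau)$, $V_i(\tau)$, and $X_{i,k}(\tau)$ be the values along it of $\Psi(\rho G_i)$, $\Psi(\rho v_i)$, and $\Psi(X_{i,k})$. By (14), both $\mathrm d\rho G_i-\xi_i$ and $\mathrm d\rho v_i-X_{i,1}\xi_i$ lie in $\mathfrak p$. Hence (17) gives

$$U_i'\ne0,\qquad V_i'=X_{i,1}U_i',\qquad X_{i,k}'=X_{i,k+1}U_i'.$$

Define $\tilde\sigma_i=V_i\circ U_i^{-1}$. Then $\tilde\sigma_i^{(k)}(U_i(\tau))=X_{i,k}(\tau)$ for all $k\ge1$.

*Step 4: Verification.* The new outputs $\tilde v$ are analytic near $x_0$, and $\tilde v(x_0)=v(x_0)$. Since $\mathrm{ev}(F)=0$, (14) shows that the components of $\rho(\mathrm d_{j_1}\cdots\mathrm d_{j_r}F)$ lie in $\mathfrak p$. Consequently,

$$\partial_{j_1}\cdots\partial_{j_r}\big[F(x,\tilde v(x))\big]_{x=x_0}=\Psi(\rho\,\mathrm d_{j_1}\cdots\mathrm d_{j_r}F)\big(z(x_0)\big)=0$$

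for every $r\ge0$. By analyticity, (3) holds near $x_0$.

If $c_{i,k}=\lambda\in\mathbb R$, then $X_{i,k}-\lambda\in\mathfrak p$, which proves (a).

If some neuron has no bound variable, then $\tilde\sigma_i^{(n+1)}=0$ for that neuron, and (b) holds. Otherwise, all variables of order $n+1$ are bound. The hypothesis of (b) then gives $\partial_1z=W(z)$ a.e. near $x_0$. Since $z$ is Lipschitz, the integrated equation holds on almost every line parallel to $\mathbf e_1$, and by continuity on every such line. Uniqueness for this differential equation gives $\sigma_i=\tilde\sigma_i$ near $t_i$. □

### 4.3. Main Results

**Theorem 1 (Analytic representer theorem).** *Suppose that admissible activations $\sigma_i$ solve (2)–(3) on $U$, and let $\varepsilon>0$. Every ball in $U$ contains a ball $V$ for which there are admissible activations $\tilde\sigma_i$ with the following properties.*

1. *With the same gates, they solve (2)–(3) exactly on $V$.*
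2. *Every neuron of the new network is analytic on $V$.*
3. *The difference $\tilde\sigma_i-\sigma_i$ is $\varepsilon$-Lipschitz on $\mathbb R$. If $\sigma_i\in\mathrm{BV}^{(2)}(\mathbb R)$, then $\|\tilde\sigma_i-\sigma_i\|_{\mathrm{BV}^{(2)}}\le\varepsilon$.*

*Proof.* Apply Lemma 1 in the given ball, and keep the activations of the absorbed neurons. If any neurons remain, apply Lemma 6 and Proposition 2.

By (F3), we can choose $x_0$ so that the inequalities of Lemma 6 hold there and each $\sigma_i'$ is continuous at $t_i$. In the $\mathrm{BV}^{(2)}$ case, we also avoid the atoms of $\mathrm D^2\sigma_i$.

The difference $\psi_i=\tilde\sigma_i-\sigma_i$ vanishes at $t_i$. On a short interval around $t_i$, it satisfies $|\psi_i'|\le2\varepsilon$. In the $\mathrm{BV}^{(2)}$ case, the mass of $\mathrm D^2\psi_i$ there is at most $\varepsilon$. Extend $\psi_i$ by constants on both sides. Its Lipschitz constant, and where applicable its norm (1), are at most a fixed multiple of $\varepsilon$. It remains to rescale $\varepsilon$ and take a small ball $V$ around $x_0$. □

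In particular, the weights are unchanged, and the Lipschitz bound of [2] changes arbitrarily little. Some localization is necessary. For example, the solution $\sigma(t)=|t|$ of $\sigma(x_1)^2=x_1^2$ is not close to an analytic solution near zero.

**Theorem 2 (Regularity of the given activations).** *Suppose that admissible activations solve (2)–(3) on $U$, and that there is no ball in $U$ on which all neurons are analytic. Then (2)–(3) has a solution on a ball $V\subset U$ with the following properties.*

1. *All its neurons are analytic on $V$.*
2. *The neurons that were analytic on $V$ keep their activations.*
3. *At least one of the other neurons has a polynomial activation.*

*Proof.* After Lemma 1, at least one neuron remains. For a neuron $i$ of class $a$, define its true derivatives by $c^*_{i,0}=v_i$ and $c^*_{i,k+1}=D_ac^*_{i,k}/D_au_i$, for as long as $c^*_{i,k}\in\mathsf S_a$. Since $\pi_a$ is $\mathsf S_a$-linear, those that lie in $\mathsf S_a$ agree with (12), for every nondegenerate $\Pi$.

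Suppose first that none of these sequences stops. Then Proposition 2(b) applies. Its second alternative is excluded, so some $\tilde\sigma_i$ is a polynomial.

Suppose next that $c^*_{i,k}\in\mathsf S_a$ but $c^*_{i,k+1}\notin\mathsf S_a$. Then $\alpha=D_au_i$ and $\beta=D_ac^*_{i,k}$ are linearly independent over $\mathsf S_a$. Choose an $\mathsf S_a$-linear $\psi:\mathsf R_a\to\mathsf S_a$ with $\psi(\alpha)=0$ and $\psi(\beta)=1$. Starting from a nondegenerate $\Pi$, replace $\pi_a$ by

$$\pi_a^\lambda=\pi_a+\big(\lambda\pi_a(\alpha)-\pi_a(\beta)\big)\psi,\qquad\lambda\in\mathsf S_a,$$

and define $\Pi^\lambda$ by (10).

The elements $\pi_a^\lambda(1)$ and $\Pi^\lambda\partial_1u_l$ are affine in $\lambda$, and they are nonzero at $\lambda=\pi_a(\beta)/\pi_a(\alpha)$. They are therefore all nonzero for some real $\lambda$. Dividing $\pi_a^\lambda$ by $\pi_a^\lambda(1)$ gives a nondegenerate projection with $c_{i,k+1}=\lambda$. Proposition 2(a) completes the proof. □

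**Remark 1.** Theorem 1 also gives analytic solutions when several neurons share one unknown function, as in classical functional equations. Shrink the ball until any two of their inputs are identical or have disjoint closed ranges. In the first case, append $u_i=u_j$ and $v_i=v_j$ to (3). The resulting germs belong to a single function.

### 4.4. Consequences for Learning

From now on, the gates are affine. Our first corollary describes the activations of an optimal network.

**Corollary 1.** *Let a network with admissible activations compute an analytic map $f$ on $U$. Suppose that no network with the same weights computes $f$ on a ball in $U$ with fewer nonpolynomial activations. Then each $\sigma_i$ is analytic on an open set that is dense in $u_i(U)$. In particular, its knots are nowhere dense there.*

*Proof.* By Theorem 2 and minimality, every ball contains a ball on which all neurons are analytic. A nonpolynomial neuron cannot have a constant input on a ball, since its activation could then be made constant. The images of these balls under $u_i$ are dense in $u_i(U)$. □

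Some minimality hypothesis is needed, as $\sigma(x_1)-\sigma(x_1)=0$ shows. The next corollary concerns the regularizer of [2].

**Corollary 2.** *Let $f$ be analytic on $U$, and let $(x_l)$ be dense in $U$. Consider networks $f_M$ with a fixed architecture and bounded weights and biases, such that $f_M(x_l)\to f(x_l)$ for every $l$. Then either $\sum_i\|\sigma_i^M\|_{\mathrm{BV}^{(2)}}\to\infty$, or this architecture computes $f$ with analytic activations near every point of a dense open subset of $U$.*

*Proof.* Suppose that the regularizer is bounded along a subsequence. Its activations are then uniformly Lipschitz [2, Lemma 1] and bounded at zero. Along a further subsequence, the weights converge and the activations converge locally uniformly. The limits lie in $\mathrm{BV}^{(2)}(\mathbb R)$ by lower semicontinuity, and the limit network equals $f$ on $U$. Apply Theorem 1, and give a constant activation to each neuron whose input is constant. □

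Every local obstruction to analytic superpositions now applies to admissible activations. We illustrate this with Hilbert's series

$$\zeta(x_1,x_2)=\sum_{n\ge1}\frac{x_1^n}{n^{x_2}},\qquad|x_1|<1.$$

Ostrowski [6] proved that it satisfies no nontrivial algebraic partial differential equation.

**Corollary 3.** *No finite network with admissible activations computes $\zeta$ on a ball. For this target, the regularizer in Corollary 2 diverges for every architecture.*

*Proof.* By Theorem 1, we may assume that the activations are analytic. The $n(n+3)/2$ derivatives of the output of orders $1,\dots,n$ are then fixed polynomials in the $Nn$ quantities $\sigma_i^{(k)}(u_i)$, $1\le k\le n$. For $n>2N$, these polynomials are algebraically dependent. The resulting differential equation extends to the whole domain by analyticity and contradicts Ostrowski's theorem. □

For $C^1$ activations, this gives the two-variable case of Kolmogorov's smooth superposition problem [8]. Together with [3], it also shows that analytic replacement fails for merely continuous activations.

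## 5. CONCLUSION

We have shown that dense knots do not enlarge the set of analytic functions that a fixed architecture represents locally. Every $\mathrm{BV}^{(2)}$ or $C^1$ solution is locally close to an exact analytic solution with the same weights. Networks with the fewest nonpolynomial activations are already analytic on a dense open set. The same results hold for general analytic equations with nested univariate unknowns. They are local and give no rate in Corollary 2. The proof does not cover arbitrary Lipschitz activations or irregular activations of several variables.

## 6. REFERENCES

[1] M. Unser, "A representer theorem for deep neural networks," *Journal of Machine Learning Research*, vol. 20, no. 110, 2019.

[2] S. Aziznejad and M. Unser, "Deep spline networks with control of Lipschitz regularity," in *Proc. IEEE ICASSP*, 2019.

[3] A. N. Kolmogorov, "On the representation of continuous functions of many variables by superposition of continuous functions of one variable and addition," *Doklady Akademii Nauk SSSR*, vol. 114, pp. 953–956, 1957.

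[4] B. L. Fridman, "An improvement in the smoothness of the functions in A. N. Kolmogorov's theorem on superpositions," *Doklady Akademii Nauk SSSR*, vol. 177, 1967.

[5] D. Hilbert, "Mathematical problems," *Bulletin of the American Mathematical Society*, vol. 8, pp. 437–479, 1902.

[6] A. Ostrowski, "Über Dirichletsche Reihen und algebraische Differentialgleichungen," *Mathematische Zeitschrift*, vol. 8, pp. 241–298, 1920.

[7] K. Filom, K. P. Kording, and R. Farhoodi, "PDE constraints on smooth hierarchical functions computed by neural networks," arXiv:2005.08859.

[8] A. G. Vitushkin, "On Hilbert's thirteenth problem and related questions," *Russian Mathematical Surveys*, vol. 59, no. 1, pp. 11–25, 2004.

[9] A. G. Vitushkin and G. M. Henkin, "Linear superpositions of functions," *Russian Mathematical Surveys*, vol. 22, no. 1, pp. 77–125, 1967.

[10] R. A. Aliev and V. E. Ismailov, "A representation problem for smooth sums of ridge functions," *Journal of Approximation Theory*, vol. 257, 2020.

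[11] A. Járai, *Regularity Properties of Functional Equations in Several Variables*. Springer, 2005.

[12] A. Gilányi and Zs. Páles, "A regularity theorem for composite functional equations," *Archiv der Mathematik*, vol. 77, pp. 317–322, 2001.

[13] L. C. Evans and R. F. Gariepy, *Measure Theory and Fine Properties of Functions*. CRC Press, 1992.

[14] H. Ishii and P.-L. Lions, "Viscosity solutions of fully nonlinear second-order elliptic partial differential equations," *Journal of Differential Equations*, vol. 83, pp. 26–78, 1990.

[15] J. F. Ritt, *Differential Algebra*. American Mathematical Society, 1950.
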